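# PAC Statistical Model Checking of Stochastic Games in Few Simulation Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checkers for Markov decision processes and stochastic games alternate between simulating the system and recomputing the strategy that guides the simulations. For unbounded reachability in finite turn-based games, we determine up to polynomial factors how many simulations per phase are needed in the worst case when only $R$ phases are allowed. The game is a black box with a known lower bound on its transition probabilities, simulations start in the initial state, and the checker moves for both players. Let $t$ be the number of transitions. Let $W$ be the largest product of the numbers of actions over the distinct states of a run under memoryless deterministic strategies. Then $\tilde O(W^{1/R}\,tR^2/\varepsilon^2)$ simulations per phase suffice for a probably approximately correct (PAC) interval of width $\varepsilon$, and $W^{1/R}/O(t)$ are necessary. The minimum transition probability enters only through a double logarithm. We count simulations, not their steps. Computing our guidance can take exponential time in general, and takes polynomial time for step-bounded properties.

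## 1 Introduction

**Statistical model checking (SMC)** of a Markov chain needs no coordination. All simulations can be launched at once and their outcomes counted at the end. With non-determinism this changes, because what one simulation finds tells the next one where to look.

Ashok, Křetínský and Weininger [AKW19] gave a PAC algorithm for unbounded reachability in Markov decision processes (MDP) and stochastic games (SG) that works in *phases*. Each phase runs a batch of simulations under fixed guidance, after which the model and the guidance are updated. They left open how the lengths of the phases should be chosen. Their convergence proof uses lengths that grow like $p_{\min}^{-2|S|H}$, where $H$ is a horizon long enough to approximate the unbounded value.

Behind this choice is a question about all algorithms: *how much feedback does SMC need in the presence of non-determinism?* Every phase is a synchronisation of all simulators, or a new deployment on a physical system. For bounded properties one can learn the system layer by layer. For unbounded properties there are no layers to follow. Closing a loop can expose a rare transition in a part of the system that seemed well understood, and that transition can close a further loop.

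**Our contribution** is the trade-off between phases and simulations, with the exact exponent. It is governed by the *weight* $W$ of the game (Definition 2). If there are at most $A$ actions per state and a run meets at most $d$ distinct states with a choice, then $W\le A^d$, however often the run returns to them.

1. We give an algorithm that is sound for all phase lengths $N_1,\dots,N_R$. It reaches precision $\varepsilon$ once
$$N_1\cdots N_R\ \ge\ W\cdot\tilde O(tR^2/\varepsilon^2)^R$$
(Theorem 1). It is not told $|S|$, $t$, $W$ or a mixing time.
2. In the worst case every algorithm needs $N_1\cdots N_R\ge W/(32t)^R$, already for MDP (Theorem 2). Thus, up to a polynomial factor per phase, only the product of the lengths matters, and equal lengths are best. With $N$ simulations per phase, for $N$ above a fixed polynomial, the worst-case number of phases is $\Theta(1+\log W/\log N)$.
3. The size of the game can be replaced by that of any *core*, a set of states that runs rarely leave. The number of simulations is then polynomial in the size of the core and polylogarithmic in that of the game (Corollary 1).
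4. The form of the guidance has to change. An algorithm that uses one memoryless randomised strategy per phase can need $\Omega(A)$ phases on three-state MDP where ours needs one (Theorem 3).

The algorithm rests on two ingredients. First, a simulation draws an action when it first meets a state and keeps that action afterwards. Second, after $r$ phases the action is drawn with probability roughly proportional to the $r$-th power of its uncertainty, and uncertainty is propagated by power means of the same order. Hölder's inequality then shows that the gains of successive phases multiply.

Our bounds concern phases and simulations. A single simulation can be exponentially long, and so can the computation between phases (Section 3.5).

### Related work

Several works build on [AKW19]. Sharper and anytime-valid confidence regions are given in [MWW24, KMWW26]. The staged algorithm of [PSBC26] chooses its number of simulations from a probability that is exponentially small in $|S|$. For SG, [ACK26] obtains sample bounds that are polynomial in an additional distance parameter. We know of no earlier trade-off between phases and simulations for unbounded properties.

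*Scheduler sampling* [LST14, DLST15] evaluates randomly drawn strategies in parallel, and finds a good one when good ones are frequent. Our first phase samples memoryless strategies in this way. Our rule for ending a simulation is a variant of the one in [DHKP16]. Cores are due to [KM19].

In *finite-horizon reinforcement learning*, the number of episodes can be made independent of the horizon. It is exponential in $|S|$ if all stationary policies are enumerated [LWY21], and polynomial if the learner adapts from episode to episode [ZJD22, ZZFD26]. Polynomially many simulations for MDP are therefore not new by themselves. Comparing sample counts with quantiles of visit counts, as we do, is an idea from this line of work [LWY21].

*Limited adaptivity* has been studied for a finite horizon $H$. With $K$ episodes, [ZJZJ22] obtains near-optimal regret in $O(H+\log\log K)$ batches and proves that $\Omega(H/\log_AK)$ are needed; see also [HCZ+22]. Theorem 2 refines the combination-lock argument behind such lower bounds. For unbounded reachability the relevant $H$ can be exponential in $|S|$. Replanning whenever a counter doubles [JOA10] gives a bound equal to the number of state-action pairs times the logarithm of the number of steps.

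Our reweighting is in the spirit of Clarkson's sampling method [Cla95]. Power means have been used as backup operators in tree search [DKD+20].

## 2 Preliminaries

### 2.1 Stochastic games and reachability

An SG has a finite set $S$ of states, each owned by Maximizer or Minimizer, and an initial state $s_0$. A state $s$ has a finite non-empty set $\mathsf{Av}(s)$ of actions, and each state-action pair has a distribution $\mathbb T(s,a)$ over successors. A *transition* is a triple $(s,a,s')$ of positive probability. We write $m\ge|S|$ for the number of pairs. In an MDP all states belong to Maximizer.

Fix a set $\mathsf{Goal}\subseteq S\setminus\{s_0\}$. A *scheduler* $\pi=(\pi_{\max},\pi_{\min})$ selects one action in every state. Both players have optimal memoryless deterministic strategies [Con92], so the value of the game is
$$\mathsf V=\max_{\pi_{\max}}\min_{\pi_{\min}}\ \mathbb P^{\pi}(\Diamond\mathsf{Goal}).$$

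### 2.2 Phased algorithms

We use the *black box* of [AKW19], with sampling from the initial state. The algorithm knows a lower bound $p=p_{\min}>0$ on the probabilities of all transitions. A simulation starts in $s_0$. It observes the current state, its owner, its actions, and whether it lies in $\mathsf{Goal}$. It then stops, or picks an action (for either player) and receives a successor. A *grey box* also reveals the number of successors of each pair.

**Definition 1 (Phased algorithm).** An algorithm with *schedule* $N_1,\dots,N_R$ runs at most $N_r$ simulations in phase $r$. The decisions of a simulation may depend on all earlier phases, on shared random coins and on its own observations. They may not depend on the observations of other simulations in the same phase.

### 2.3 Weight and cores

A *history* is a sequence $\omega=s_0a_0s_1\cdots a_{k-1}s_k$ in which $s_i\notin\mathsf{Goal}$ and $a_i\in\mathsf{Av}(s_i)$ for $i<k$, and in which $s_i=s_j$ implies $a_i=a_j$. It is *possible* if all its steps are transitions of the game.

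Let $\mathsf{Act}(\omega)$ be the set of actions that may follow $\omega$. This is $\mathsf{Av}(s_k)$ if $s_k$ is new, and otherwise it contains only the action used in $s_k$ before. The weight $w(\omega)$ is the product of $|\mathsf{Av}(s)|$ over the distinct states $s$ among $s_0,\dots,s_{k-1}$.

**Definition 2 (Core, weight).** A set $C\subseteq S\setminus\mathsf{Goal}$ is a *$\theta$-core* if, under all strategies, the probability of visiting a state outside $C\cup\mathsf{Goal}$ before reaching $\mathsf{Goal}$ is at most $\theta$. We write $t(C)$ for the number of transitions starting in $C$. We write $W(C)$ for the largest weight of a possible history with $s_0,\dots,s_{k-1}\in C$. For the $0$-core $S\setminus\mathsf{Goal}$ we write $t$ and $W$.

*Example 1.* A Markov chain has $W=1$. A sequence of $d$ binary choices has $W=2^d$, also when it lies on a cycle. If $s_0$ moves at random to one of $n$ states, each with one final binary choice, then there are $2^n$ schedulers but $W=2$. ◁

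## 3 Algorithm

The input consists of $p$, the precision $\varepsilon\in(0,1)$, the error tolerance $\delta\in(0,1)$ and a schedule of positive integers. We set
$$\gamma=\frac1{12R\ln(20/\varepsilon)},\qquad K=\max\Big\{\frac8{\gamma^2},\frac{40}{\varepsilon}\Big\},\qquad \varphi(z)=\min\{1,(1+\gamma)z^{1-\gamma}\}.$$
All proofs are in the appendix.

### 3.1 Ending a simulation

The $i$-th distinct state of a history is *saturated* if the history takes at least
$$k_i=\Big\lceil\frac1p\ln\frac{8i(i+1)}{p\varepsilon}\Big\rceil$$
steps from it. A history is *complete* if it ends in $\mathsf{Goal}$, or if every state reachable from its last state along steps of the history is saturated, the last state included. It is *open* if none of its prefixes, itself included, is complete.

Our simulations choose their actions from $\mathsf{Act}$ and stop at the first complete history. Let $v_\pi$ be the probability that a simulation following the scheduler $\pi$ stops in $\mathsf{Goal}$.

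**Lemma 1 (Stopping is safe).**

(a) Under any transition function on $S$, such a simulation stops almost surely. Under $\mathbb T$ its expected length is at most $\Lambda=|S|(|S|k_{|S|}+1)p^{-|S|}$.

(b) For every scheduler, $v_\pi\le\mathbb P^\pi(\Diamond\mathsf{Goal})\le v_\pi+\varepsilon/8$.

### 3.2 Model-based estimates and alarms

For distributions $P,Q$ let $D(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

List the simulations in a fixed order, phase by phase, and number the pairs in order of first use. Suppose the $i$-th pair has been sampled at least $2^j$ times, where $j\ge0$, and its first $2^j$ samples contain $b$ distinct successors. To the empirical distribution of these samples we attach the *radius*
$$\frac{7\kappa\,(\lambda+\ln(3\kappa))}{2^j},\qquad\text{where }\ \lambda=\ln\frac{6i(i+1)(j+1)(j+2)}{\delta},\quad\kappa=2b+8\lambda .$$

After phase $r$, let $h_r(s,a)$ be the smallest radius available for $(s,a)$, and let $\widehat{\mathbb T}_r(s,a)$ be the corresponding distribution. For a pair without samples, $h_r=\infty$ and $\widehat{\mathbb T}_r$ is a self-loop.

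**Lemma 2 (Estimates are correct).** With probability at least $1-\delta/2$, we have $D(\mathbb T(s,a),\widehat{\mathbb T}_r(s,a))\le h_r(s,a)$ for all $r$ and all pairs.

We call this event $\mathcal E$. To express how much a run relies on uncertain estimates, we imagine that each use of $(s,a)$ independently raises an *alarm* with probability
$$\beta_r(s,a)=\min\{1,\,Kh_r(s,a)\}.$$
These probabilities are positive and do not increase with $r$.

Consider a simulation following $\pi$ in the model $(\widehat{\mathbb T}_r,\beta_r)$. Let $\hat u_\pi$ be the probability that it raises an alarm, and $\hat v_\pi$ the probability that it stops in $\mathsf{Goal}$ without one. Both depend only on the choices of $\pi$ in states already seen. After phase $r$ we output
$$\mathsf L_r=\max_{\pi_{\max}}\min_{\pi_{\min}}\Big(\hat v_\pi-\hat u_\pi-\frac\varepsilon8\Big),\qquad \mathsf U_r=\max_{\pi_{\max}}\min_{\pi_{\min}}\Big(\hat v_\pi+2\hat u_\pi+\frac\varepsilon4\Big).\tag{1}$$

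**Lemma 3 (Intervals are correct).** On $\mathcal E$ we have $\mathsf L_r\le\mathsf V\le\mathsf U_r$ for all $r$. Moreover, $\mathsf U_r-\mathsf L_r\le3\max_\pi\hat u_\pi+3\varepsilon/8$.

It remains to make alarms unlikely under all schedulers at once.

### 3.3 Guidance by power means

We first describe a simpler scheme. Let $u_r(\pi)$ be the true alarm probability of $\pi$ after phase $r$. Suppose phase $r+1$ draws schedulers with probability proportional to $u_r(\pi)^r$. Since $u_{r+1}\le u_r$,
$$\sum_\pi u_{r+1}(\pi)^{r+1}\le y\cdot\sum_\pi u_r(\pi)^r,$$
where $y$ is the new alarm probability of one more simulation drawn in the same way. As $N_{r+1}$ such simulations have just been observed, $y$ is small.

This scheme pays for the number of schedulers rather than for $W$, and it needs the unknown $\mathbb T$. Lemmas 4 and 5 remove these two defects.

**Definition 3 (Bound of order $q$).** Let $P$ be a transition function, $\beta$ a family of positive alarm probabilities and $q\ge0$. A *$(P,\beta)$-bound of order $q$* assigns numbers $f(\omega),f(\omega,a)\in[0,1]$ such that, for every open $\omega$ with last state $s$ and every $a\in\mathsf{Act}(\omega)$,
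$$f(\omega,a)\ \ge\ \beta(s,a)+(1-\beta(s,a))\sum_{s'}P(s,a,s')\,f(\omega as'),\tag{2}$$
$$f(\omega)^q\ \ge\ \frac1{|\mathsf{Act}(\omega)|}\sum_{a'\in\mathsf{Act}(\omega)}f(\omega,a')^q .\tag{3}$$
Its *mass* is $f(s_0)^q$. Its *guidance* is the strategy that picks $a\in\mathsf{Act}(\omega)$ with probability proportional to $f(\omega,a)^q$.

For $q=0$ we only use the constant $1$, whose guidance is uniform. For $q>0$ the pointwise infimum of all bounds is a bound, so there is a least one. A bound remains a bound when $\beta$ is decreased.

**Lemma 4 (One phase raises the order by one).** Let $f$ be a $(P,\beta)$-bound of order $q$ and mass $M$. Let $y$ be the probability of an alarm in $(P,\beta)$ under the guidance of $f$. Then there is a $(P,\beta)$-bound of order $q+1$ and mass $My$.

**Lemma 5 (Changing the model).** Let $\beta=\min\{1,Kh\}$, and suppose $D(P(s,a),Q(s,a))\le h(s,a)$ for all pairs. If $f$ satisfies (2) for $P$, then $\varphi\circ f$ satisfies (2) for $Q$. If $f$ is a $(P,\beta)$-bound of order $q>0$ and mass $M$, then $\varphi\circ f$ is a $(Q,\beta)$-bound of order $q'=q/(1-\gamma)$ and mass at most $(1+\gamma)^{q'}M$.

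Both lemmas follow from inequalities for a single step, so the length of the runs plays no role in them.

*Example 2.* Suppose action $a$ leads to $k$ binary choices, and exactly one sequence of them reaches an unsampled pair. Suppose action $b$ reaches an unsampled pair by chance alone, with probability $1/10$. Ignoring all other alarms, the least bound of order $q$ gives $a$ the value $2^{-k/q}$ and $b$ the value $1/10$. The guidance has odds $2^{-k}:10^{-q}$. As the order grows, it turns towards uncertainty that suitable choices can make likely. ◁

### 3.4 Full algorithm and statistical guarantee

**Algorithm 1 (Phased SMC with power-mean guidance).**

1. Set $F_0\equiv1$ and $q_0=0$.
2. For $r=1,\dots,R$:
   - *Simulation phase.* Run $N_r$ independent simulations. After the history $\omega$, each picks $a\in\mathsf{Act}(\omega)$ with probability proportional to $F_{r-1}(\omega,a)^{q_{r-1}}$.
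   - *Estimation.* Compute $\widehat{\mathbb T}_r$ and $\beta_r$, and output $[\mathsf L_r,\mathsf U_r]$ as in (1).
   - *New guidance.* Set $q_r=(q_{r-1}+1)/(1-\gamma)^2$. Let $G_r$ be the least $(\widehat{\mathbb T}_r,\beta_r)$-bound of order $(1-\gamma)q_r$, and set $F_r=\varphi\circ G_r$.

For the analysis, put
$$\ell=\ln\frac{12Rm\log_2(4\Lambda\max_rN_r)}{\delta},\qquad B(C)=2600\,K\ell^2\,t(C).$$
Let $y_r$ be the probability of an alarm in $(\mathbb T,\beta_r)$ under the strategy used in phase $r$.

**Lemma 6 (A phase covers its own strategy).** Let $C$ be a $\theta$-core. With probability at least $1-\delta/2$, we have $y_r\le\theta+B(C)/N_r$ for all $r$.

**Theorem 1.** Let the input be a finite SG whose transitions all have probability at least $p$. For every schedule, with probability at least $1-\delta$, all intervals output by Algorithm 1 contain $\mathsf V$. Suppose moreover that some $\theta$-core $C$ satisfies
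$$W(C)\cdot\prod_{r=1}^R\Big(\theta+\frac{B(C)}{N_r}\Big)\ \le\ \Big(\frac{\varepsilon}{20}\Big)^R.\tag{4}$$
Then, with probability at least $1-\delta$, the last interval contains $\mathsf V$ and has width less than $\varepsilon$.

Throughout, $\tilde O$ hides factors polynomial in $\log(2Rm/(\varepsilon\delta))$ and $\log\log(4/p)$.

**Corollary 1.** Each of the following suffices for an interval of width less than $\varepsilon$ that contains $\mathsf V$, with probability at least $1-\delta$.

(a) Any number $R$ of phases, with $\tilde O\big(W^{1/R}\,t\,(R^2/\varepsilon+1/\varepsilon^2)\big)$ simulations each.

(b) $\max\{1,\lceil2\log W/\log N\rceil\}$ phases with $N$ simulations each, whenever $N$ exceeds a fixed polynomial in $m$, $1/\varepsilon$, $\log(1/\delta)$ and $\log\log(4/p)$.

(c) $t(C)$ phases with $\tilde O(t(C)^3/\varepsilon^2)$ simulations each, for any $(\varepsilon/80)$-core $C$. The algorithm does not need to know $C$.

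### 3.5 Computing the guidance

We treat arithmetic on reals as exact. The number $G_r(\omega)$ depends only on a finite summary of $\omega$: its last state, the order in which states were found, the chosen actions, the steps taken, and the visit counts up to saturation. While the set of chosen actions stays fixed, (2) and (3) are linear. Every non-linear step refers to summaries with one more chosen action. Hence $G_r$ is obtained by solving finitely many linear systems, but their total size can be exponential.

For reachability within $H$ steps this cost disappears. Apply the algorithm to the product of the game with a step counter, and call a history complete when it ends in $\mathsf{Goal}$ or has $H$ steps. Lemma 1 then holds with $\Lambda=H$ and without knowing $p$, and the other proofs are unchanged. No state repeats, so $G_r(\omega)$ depends only on the last state. Each endpoint in (1) is, up to its additive constant, the value of an acyclic game in which an alarm pays $-1$ or $2$. All three quantities are computed by one backward pass over the explored part of the product.

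## 4 Lower bounds

The exponent in Theorem 1 cannot be improved, even with a grey box and with simulations that learn as they go.

**Theorem 2.** Let $n,d\ge1$, $A\ge2$ and $\varepsilon\le1/4$. There is a family of MDP, acyclic except for absorbing states, with $W=nA^d$, $t=n(Ad+3)+1$ and $p=2\varepsilon$, for which the following holds. Suppose a grey-box algorithm with schedule $N_1,\dots,N_R$ returns on each of them, with probability at least $3/4$, an interval of width at most $\varepsilon$ containing $\mathsf V$. Then
$$\prod_{r=1}^R4A\Big(1+\frac{2\varepsilon dN_r}{n}\Big)\ \ge\ \frac{A^d}4 .$$

For $n=1$ this gives $N_1\cdots N_R\ge W/(32t)^R$. With $N$ simulations per phase we therefore need $R\ge\log W/\log(32tN)$, which matches Corollary 1(b). For $A=2$ and $d\ge6R$ it gives
$$N=\Omega\Big(\frac{t\,(W/t)^{1/R}}{\varepsilon\log^2W}\Big),$$
so most of the factor $t$ in Corollary 1(a) is needed as well.

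In [AKW19], all simulations of a phase follow the same memoryless randomised strategy. No choice of phase lengths lets guidance of this form attain the trade-off.

**Theorem 3.** For all $A\ge2$ and $N\ge1$ there is a $p$ with $\log(1/p)=O(A^2\log A\,\log(AN))$ for which the following holds. Consider an algorithm that runs at most $N$ simulations per phase, all under one memoryless randomised strategy chosen for that phase. Suppose that it returns, with probability at least $3/4$, an interval of width less than $1$ containing $\mathsf V$ on every three-state MDP with at most $A$ actions per state and minimum probability at least $p$. Then it needs at least $A/3$ phases.

The MDP in the proof have $W=A$ and $t=2A+1$. For $N=A^3$ and large $A$, Algorithm 1 therefore solves them in a single phase.

## 5 Conclusion

Up to polynomial factors, PAC SMC of unbounded reachability in $R$ phases takes $W^{1/R}$ simulations per phase in the worst case, for MDP and SG alike. The lower bound already holds for acyclic MDP. Cycles, rare transitions and a second player thus leave the exponent unchanged.

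Two questions remain open. The polynomial factors in our bounds do not match; in particular, the upper bound has $\varepsilon^{-2}$ where the lower bound has $\varepsilon^{-1}$. More importantly for tools, we do not know whether the same number of phases can be achieved on cyclic games with guidance computed in polynomial time.

## Appendix: Proofs

We use two forms of the Chernoff bound.

- **(C1)** A sum of independent $[0,1]$-valued variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. The same holds for the number of distinct values in an i.i.d. sample, by negative association [DR98].
- **(C2)** The empirical frequency $\hat x$ of $k$ Bernoulli($x$) trials satisfies $(\sqrt{\hat x}-\sqrt x)^2\le z/k$ with probability at least $1-2e^{-z}$. This follows from the relative-entropy form of the bound, since relative entropy is at least $D$.

For a distribution $P$ and a function $f$, we write $Pf$ for the expectation of $f$.

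### A.1 Proof of Lemma 1

(a) Cut the simulation into blocks of $|S|$ steps. Call a block *useful* if the simulation stops in it or takes a step from an unsaturated state. At most $|S|k_{|S|}+1$ blocks are useful.

Suppose the history is open at the start of a block. Then some unsaturated state is reachable along fewer than $|S|$ steps that have already occurred. The actions along this path are fixed, and each step has probability at least $p$. So the block is useful with conditional probability at least $p^{|S|}$, which gives the bound $\Lambda$. For any other transition function, the same argument applies with its least positive probability.

(b) Continue the simulation to an infinite run under $\pi$. The first inequality is immediate.

A pair has at most $1/p$ successors. Hence the first $k_i$ steps from the $i$-th state occur and miss a successor with probability at most $p^{-1}(1-p)^{k_i}\le\varepsilon/(8i(i+1))$. These probabilities sum to at most $\varepsilon/8$.

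Suppose there is no such miss and the simulation stops outside $\mathsf{Goal}$. Then the states reachable from its last state along observed steps form a set that is closed under $\pi$ and disjoint from $\mathsf{Goal}$. So the run never reaches $\mathsf{Goal}$. □

### A.2 Proof of Lemma 2

Draw $k$ independent samples from a distribution $P$. Let $\hat P$ be their empirical distribution and $b$ the number of distinct values. We show that for $\lambda\ge1$ and $\kappa=2b+8\lambda$,
$$D(P,\hat P)\le7\kappa(\lambda+\ln(3\kappa))/k\quad\text{with probability at least }1-3e^{-\lambda}.$$

Let $\mu=\mathbb Eb\ge1$. Then $\mu\ge\frac12\sum_{s'}\min\{1,kP(s')\}$. Call a value *heavy* if its probability is at least $1/k$, and *light* otherwise. There are at most $2\mu$ heavy values, and the light values have total probability $x\le2\mu/k$.

We have $\mu\le\kappa$ except with probability $e^{-\lambda}$. This is trivial if $\mu\le8\lambda$, and follows from (C1) otherwise.

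Apply (C2) with $z=\lambda+\ln(2\mu+1)\ge2$ to each heavy value and to the set of light values. All these bounds hold except with probability $2e^{-\lambda}$. The heavy values then contribute at most $2\mu z/k$ to $D$. The light values contribute at most $x+\hat x\le3x+2z/k$. Hence
$$D\le(2\mu z+6\mu+2z)/k\le7\mu z/k,$$
and the claim follows.

Now execute the simulations one after another, which does not change their law. Conditionally on everything before the first sample of the $i$-th pair, the samples of that pair can be read from an i.i.d. sequence. Apply the claim to its prefixes of length $2^j$. The failure probabilities sum to at most
$$\sum_{i\ge1}\sum_{j\ge0}\frac{\delta}{2i(i+1)(j+1)(j+2)}=\frac\delta2 .\qquad\square$$

### A.3 Comparing two distributions

**Lemma 7.** Let $P,Q$ be distributions on a finite set, let $f$ take values in $[0,1]$, and let $0<\eta\le1/2$. Then
$$Q(f^{1-\eta})\le(Pf)^{1-\eta}+5D(P,Q)/\eta .$$

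*Proof.* Write $D=D(P,Q)$ and $g=f^{1-\eta}$. Let $\bar g$ and $\nu$ be the mean and variance of $g$ under $P$. We have
$$Q-P=(\sqrt Q-\sqrt P)^2+2(\sqrt Q-\sqrt P)\sqrt P .$$
Multiplying by $g-\bar g$, summing, and using Cauchy–Schwarz gives
$$Qg-\bar g\ \le\ D+2\sqrt{D\nu}\ \le\ 5D/\eta+\eta\nu/4 .$$

The function $\psi(x)=x^{1/(1-\eta)}$ satisfies $\psi''\ge\eta$ and $\psi'\le2$ on $(0,1]$. The first property gives $Pf=P\psi(g)\ge\psi(\bar g)+\eta\nu/2$. The second then gives $(Pf)^{1-\eta}=\psi^{-1}(Pf)\ge\bar g+\eta\nu/4$. Combining the two estimates proves the lemma. □

### A.4 Proof of Lemma 3

Fix $r$ and $\pi$, and let $\eta=\varepsilon/8$. Let $v(\omega)$ be the probability under $\mathbb T$ and $\pi$ that a simulation continued from $\omega$ stops in $\mathsf{Goal}$.

Run a simulation under $\pi$ in $(\widehat{\mathbb T}_r,\beta_r)$. Let $Z$ equal $v(\omega)^{1-\eta}$ at the current history while there has been no alarm, and $-1$ after an alarm. We claim that $Z$ is a supermartingale.

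Consider a step before the first alarm. If it has $\beta_r=1$, then $Z$ drops to $-1$. Otherwise $\beta_r=Kh_r\ge5h_r/\eta$. By Lemma 7, the expected next value is then at most
$$(1-\beta_r)\big(v(\omega)^{1-\eta}+\beta_r\big)-\beta_r\le v(\omega)^{1-\eta}.$$

The process is bounded and stops almost surely by Lemma 1(a). Therefore
$$\hat v_\pi-\hat u_\pi\le v_\pi^{1-\eta}\le v_\pi+\eta .$$
The same argument for $1-v$ gives $(1-\hat v_\pi-\hat u_\pi)-\hat u_\pi\le1-v_\pi+\eta$. Together with Lemma 1(b),
$$\hat v_\pi-\hat u_\pi-\varepsilon/8\ \le\ \mathbb P^\pi(\Diamond\mathsf{Goal})\ \le\ \hat v_\pi+2\hat u_\pi+\varepsilon/4 .$$
Taking $\max\min$ over schedulers gives both statements. □

### A.5 Proof of Lemma 4

Let $\sigma$ be the guidance of $f$. Let $y(\omega)$ and $y(\omega,a)$ be the probabilities of a future alarm under $\sigma$, before and after choosing $a$. They satisfy (2) with equality, and $y(\omega)=\sum_a\sigma(a\mid\omega)\,y(\omega,a)$.

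Put $\alpha=q/(q+1)$ and $g=f^\alpha y^{1-\alpha}$. Apply Hölder's inequality to the distribution that gives probability $\beta$ to an alarm and $(1-\beta)P(s,a,s')$ to each $s'$. This yields
$$g(\omega,a)\ \ge\ \big(\beta+(1-\beta)Pf\big)^\alpha\big(\beta+(1-\beta)Py\big)^{1-\alpha}\ \ge\ \beta+(1-\beta)Pg,$$
which is (2). Writing $\operatorname{avg}$ for the uniform average over $\mathsf{Act}(\omega)$, we also have
$$\operatorname{avg}_a g(\omega,a)^{q+1}=\operatorname{avg}_a f(\omega,a)^q\,y(\omega,a)=\big(\operatorname{avg}_a f(\omega,a)^q\big)\,y(\omega)\le g(\omega)^{q+1},$$
which is (3) for order $q+1$. The mass of $g$ is $f(s_0)^q\,y(s_0)=My$. □

### A.6 Proof of Lemma 5

Inequality (2) is trivial if $\varphi(f(\omega,a))=1$. Otherwise $f(\omega,a)<1$, so $\beta=Kh<1$ for this pair. By concavity of $z^{1-\gamma}$ and Lemma 7,
$$\begin{aligned}\varphi(f(\omega,a))&\ge(1+\gamma)\big(\beta+(1-\beta)(Pf)^{1-\gamma}\big)\\&\ge\beta+(1-\beta)\,Q(\varphi\circ f)+\gamma Kh-5(1+\gamma)h/\gamma .\end{aligned}$$
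The last two terms have a non-negative sum, because $K\ge8/\gamma^2$ and $\gamma\le1/2$. This proves (2).

For (3) and the mass, note that $\varphi(z)^{q'}=\min\{1,(1+\gamma)^{q'}z^q\}$. This is a concave non-decreasing function of $z^q$, so (3) carries over by Jensen's inequality. □

### A.7 Proof of Lemma 6

Condition on the phases before $r$, and write $N=N_r$. The simulations of phase $r$ are then i.i.d.

Take a pair $e=(s,a)$ with $s\in C$, and let $b_e$ be its number of successors. Let $X_e$ be the number of times one simulation uses $e$. Let $c_e\ge0$ be the least integer with $\mathbb P(X_e>c_e)\le8\ell/N$, and put $\mu_e=\mathbb E\min\{X_e,c_e\}\le\Lambda$.

Suppose $c_e\ge1$. Then $\mathbb P(X_e\ge c_e)>8\ell/N$, so $N\mu_e/c_e\ge8\ell$. By (C1), applied to the variables $\min\{X_e,c_e\}/c_e$, the phase samples $e$ at least $N\mu_e/2$ times except with probability $e^{-\ell}$. In that case some prefix length $2^j\in(N\mu_e/4,N\mu_e/2]$ is available.

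For this prefix we have $i\le m$ and $2^j\le N\Lambda$, hence $\lambda\le2\ell$. Consequently $\kappa\le18b_e\ell$ and $\ln(3\kappa)\le3\ell$. The radius is thus at most $630\,b_e\ell^2/2^j$, and
$$\beta_r(e)\,\mu_e\le2520\,Kb_e\ell^2/N .$$
This inequality also holds if $c_e=0$, since then $\mu_e=0$. Over all pairs and phases, it fails with probability at most $Rme^{-\ell}\le\delta/2$.

Now consider a fresh simulation under the strategy of phase $r$. It raises an alarm only if it takes a step from outside $C$, or uses some $e$ more than $c_e$ times, or raises an alarm in one of the first $c_e$ uses of some $e$. Hence
$$y_r\le\theta+\sum_e\Big(\frac{8\ell}N+\beta_r(e)\mu_e\Big)\le\theta+\frac{B(C)}N .\qquad\square$$

### A.8 Proof of Theorem 1 and Corollary 1

The first statement follows from Lemmas 2 and 3. For the second, assume $\mathcal E$ and the event of Lemma 6. Together they have probability at least $1-\delta$. By induction,
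$$r\le q_r\le r(1-\gamma)^{-2r}\le\frac r{1-2\gamma R}\le2R .$$

*Step 1: the mass decreases.* We show that $F_r$ is a $(\mathbb T,\beta_r)$-bound of order $q_r$ with mass $M_r\le e^{r/4}y_1\cdots y_r$.

The function $F_0$ is a bound of order $0$ and mass $M_0=1$ for any alarm probabilities. Let $r\ge1$. Since alarm probabilities do not increase, $F_{r-1}$ is a $(\mathbb T,\beta_r)$-bound, and phase $r$ follows its guidance. Lemma 4 gives a $(\mathbb T,\beta_r)$-bound $g$ of order $q_{r-1}+1$ and mass $M_{r-1}y_r$.

By Lemma 5, $\varphi\circ g$ is a $(\widehat{\mathbb T}_r,\beta_r)$-bound of order $(1-\gamma)q_r$. Hence $G_r\le\varphi\circ g$. Applying Lemma 5 in the other direction shows that $F_r=\varphi\circ G_r$ is a $(\mathbb T,\beta_r)$-bound of order $q_r$. Its mass satisfies
$$M_r\le(1+\gamma)^{2q_r}M_{r-1}y_r\le e^{4\gamma R}M_{r-1}y_r\le e^{1/4}M_{r-1}y_r .$$

*Step 2: small mass controls every scheduler.* Write $q=q_R$. Let $u_\pi$ be the alarm probability of $\pi$ in $(\mathbb T,\beta_R)$.

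Along a simulation under $\pi$, let $Z=F_R(\omega)/w(\omega)^{1/q}$. At the step that raises the first alarm, replace the numerator by $1$ and freeze $Z$. A step from $\omega$ multiplies the weight by $|\mathsf{Act}(\omega)|$, and (3) gives $F_R(\omega,a)\le|\mathsf{Act}(\omega)|^{1/q}F_R(\omega)$. With (2), this shows that $Z$ is a non-negative supermartingale.

If the first alarm occurs while all steps so far have started in $C$, then $Z$ is frozen at a value of at least $W(C)^{-1/q}$. Therefore
$$u_\pi\le\theta+\big(W(C)M_R\big)^{1/q}.$$
Put $x=e^{1/4}\varepsilon/20<1$. By (4), Lemma 6 and Step 1, we have $W(C)M_R\le x^R$. Condition (4) also implies $\theta\le x$. Since $q\ge R$, it follows that $u_\pi\le2x^{R/q}$.

*Step 3: return to the learnt model.* On the histories that follow $\pi$, the probabilities of a future alarm form the least non-negative solution of (2) with $f(\omega)=f(\omega,\pi(s))$. The first part of Lemma 5 therefore gives $\hat u_\pi\le\varphi(u_\pi)$.

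We have $(1-\gamma)R/q\ge1-3\gamma R$ and $(20/\varepsilon)^{3\gamma R}=e^{1/4}$. Hence
$$\hat u_\pi\le2(1+\gamma)\,x^{1-3\gamma R}\le2(1+\gamma)\,e^{1/2}\,\frac{\varepsilon}{20}\le\frac\varepsilon5 .$$
By Lemma 3, the last interval has width at most $3\varepsilon/5+3\varepsilon/8<\varepsilon$. This proves Theorem 1.

For Corollary 1, note that $B(C)=\tilde O(t(C)(R^2+1/\varepsilon))$, apart from a factor polynomial in $\log\log N$. Note also that $W(C)\le2^{\min\{m,t(C)\}}$ and $t\le m^2$.

(a) For $C=S\setminus\mathsf{Goal}$ and $\theta=0$, condition (4) holds if $N\ge20B(C)W^{1/R}/\varepsilon$.

(b) Here $W^{1/R}\le\sqrt N$ and $R\le2m+1$. Hence $20B(C)/\varepsilon\le\sqrt N$ once $N$ exceeds a fixed polynomial, and the condition in (a) holds.

(c) Here $W(C)^{1/R}\le2$, so (4) holds if $N\ge80B(C)/\varepsilon$. □

### A.9 Proof of Theorem 2

*The family.* State $s_0$ has $n$ actions. Action $i$ leads to the state $(i,0)$ with probability $2\varepsilon$, and to a sink otherwise. For $0\le j<d$, the state $(i,j)$ has $A$ actions. A secret action $z_{i,j}$ leads to $(i,j+1)$, and all others lead to the sink. We call these states *lock $i$*.

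The state $(i,d)$ has one action. In the MDP $\mathcal M_z$ it leads to the sink for every $i$, so $\mathsf V=0$. The MDP $\mathcal M_{z,i}$ differs only in that $(i,d)$ leads to $\mathsf{Goal}$, so $\mathsf V=2\varepsilon$. The numbers of successors are the same in all these MDP.

Say that lock $i$ is *opened* if some simulation reaches $(i,d)$. The executions on $\mathcal M_z$ and $\mathcal M_{z,i}$ can be coupled to agree unless lock $i$ is opened. No interval of width at most $\varepsilon$ contains both values. So on $\mathcal M_z$ each lock is opened with probability at least $1/2$. From now on, run the algorithm on $\mathcal M_z$ with $z$ uniformly random.

*Progress in one phase.* Set $\rho_{0,i}=0$ and $\rho_{r,i}=\rho_{r-1,i}+J_{r,i}+1$. Here $J_{r,i}$ is the largest $j\ge0$ such that phase $r$ reaches $(i,\rho_{r-1,i}+j)$, or $0$ if there is none.

The first $r$ phases inspect only the secrets $z_{i,j}$ with $j<\rho_{r,i}$. Condition on the algorithm's coins, on phases $1,\dots,r-1$, and on the secrets with $j<\rho_{r-1,i}$. The remaining secrets are then independent and uniform.

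Under this conditioning, each simulation of phase $r$ has a fixed lock and a fixed sequence of actions that it plays while in that lock. Let $N_{r,i}$ be the number of simulations that choose lock $i$, and put $x_{r,i}=2\varepsilon dN_{r,i}$. We have $J_{r,i}\le d$, and a union bound gives $\mathbb P(J_{r,i}\ge j)\le2\varepsilon N_{r,i}A^{-j}$ for $j\ge1$. The conditional expectation of $A^{J_{r,i}+1}$ is therefore at most $A(1+x_{r,i})$. It follows that
$$\mathbb E\Big[\frac{A^{\rho_{R,i}}}{\prod_rA(1+x_{r,i})}\Big]\le1.\tag{5}$$

*Averaging over locks.* Put $\bar x_r=2\varepsilon dN_r/n$. Call lock $i$ *favoured* if
$$\frac1R\sum_r\frac{1+x_{r,i}}{1+\bar x_r}>4 .$$
The average of the left side over $i$ is at most $1$, so at most a quarter of the locks are favoured.

For any other lock, the inequality of arithmetic and geometric means gives $\prod_r(1+x_{r,i})\le\prod_r4(1+\bar x_r)$. An opened lock has $\rho_{R,i}\ge d$. By (5) and Markov's inequality, lock $i$ is opened without being favoured with probability at most $A^{-d}\prod_r4A(1+\bar x_r)$. Averaging over $i$ gives
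$$\frac12\le\frac14+A^{-d}\prod_r4A(1+\bar x_r),$$
which is the claim. □

### A.10 Proof of Theorem 3

We may assume that the number of phases satisfies $R\le A$. Put $\Delta=\ln(100NA^2)$ and $M=100A^2\Delta$. Let $E_1,\dots,E_A$ be independent exponential variables with mean $M$.

In $s_0$, action $a$ exits with probability $e^{-1-E_a}$ and loops otherwise. In the *negative* instance all exits lead to a sink, so $\mathsf V=0$. In the *positive* instance the exit of one uniformly random action $a^*$ leads to $\mathsf{Goal}$, so $\mathsf V=1$.

Set $p=e^{-1-M\ln(100A)}$. The instances respect this bound with probability at least $0.99$. Let $Y$ be the event that the algorithm returns an interval of width less than $1$ that contains $0$. Then $Y$ has probability at least $0.74$ in the negative case and at most $0.26$ in the positive case.

Consider the following idealised experiment. At the start of a phase with strategy $\sigma$, look at the actions with $\sigma(a)>0$ that are not yet *exposed*. If there are any, expose the one with the largest exit rate $\sigma(a)e^{-1-E_a}$. During the phase, all unexposed actions are pure self-loops.

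Condition on the observations so far, on the order of exposure, and on the exposed values $E_a$, including the newest one. This tells us only that each unexposed $E_a$ exceeds some threshold. By memorylessness, the excess is again exponential with mean $M$. Hence, except with probability $A\Delta/M$, every unexposed action has exit rate at most $e^{-\Delta}$ times that of the newly exposed action.

In that case a real simulation exits through an unexposed action with probability at most $Ae^{-\Delta}$. The real and idealised executions can thus be coupled to agree except with probability
$$R\,(A\Delta/M+NAe^{-\Delta})\le0.02 .$$

So in the idealised experiment, the probabilities of $Y$ in the two cases differ by at least $0.44$. On the other hand, the two idealised executions agree unless $a^*$ is exposed. In the negative case $a^*$ is independent of the execution, so it is exposed with probability at most $R/A$. Therefore $R\ge0.44A\ge A/3$. □
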